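# MINIMAX RATES FOR NONPARAMETRIC PANEL COUNT REGRESSION WITH SEPARATED VISITS AND NO OVERLAP CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the proportional mean model for panel count data with additive covariate effects, the rate $n^{-r/(2r+1)}$ is known under conditions that limit the dependence between visit times and covariates. We remove these conditions. Assuming Sobolev smoothness of integer order $r\ge2$ and bounded third moments, we bound the risk of a penalized spline estimator for every joint law of visits and covariates. When the visits of a subject are a fixed distance apart or more, the bound is minimax up to a constant for each such law, although the estimator does not use the law. We evaluate the rate when the covariate is the entry age and $K$ visits follow entry on a fixed schedule, with gaps at most half the range of entry ages. Two visits do not allow consistent estimation. The best schedules give the rate $n^{-r/(2r+2)}$ with three visits, $(n/\log n)^{-r/(2r+1)}$ with four, and $n^{-r/(2r+1)}$ with five or more. Asymptotic normality is also established for the linear functionals that are continuous in the design norm.

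*Key words and phrases:* Additive model, Diophantine approximation, minimax rate, panel count data, penalized pseudolikelihood, visit schedule.

## 1. Introduction

A study of recurrent events often records only how many events each subject has had by the time of each visit. The resulting panel count data carry information on the effect of time and on the effects of covariates, and these can be hard to tell apart. Suppose, for example, that children enter a wheezing study at different ages and are contacted at prescribed times after entry. If age is the time scale and entry age is a covariate, then every visit time is a function of the covariate.

Sun and Kalbfleisch (1995) and Wellner and Zhang (2000) studied estimation of the mean function from panel counts. Zhang (2002), Wellner and Zhang (2007) and Lu, Zhang and Huang (2009) treated the proportional mean model with a linear predictor. Zhao, Zhang, Zhao and Yu (2019) replaced the linear predictor by a sum of unknown functions. For one covariate and $r$ bounded derivatives, their Theorem 2 gives the rate $n^{-r/(2r+1)}$ for a B-spline pseudolikelihood estimator, and their Theorem 3 concerns the normality of smooth functionals. Wang and Yu (2022) developed a kernel method for nonparametric covariate effects.

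The rate of Zhao et al. (2019) rests on overlap between visit times and covariates. Their condition C4 requires the joint law to dominate the product of its marginals, and C7 keeps functions of the covariate away from functions of time. Wellner and Zhang (2007, Remark 3.1) motivate assumptions of this kind by an unidentified model with one visit at a time determined by the covariate. The optimal-rate results for additive components that we know of make similar assumptions. They use a density bounded below (Stone (1986); Horowitz, Klemelä and Mammen (2006)) or, more generally, a positive angle between the component spaces (Wahl (2014)). Each of these assumptions fails in the example above.

This article determines the rate without overlap. We assume Sobolev smoothness of integer order $r\ge2$ and bounded third moments. Theorem 1 bounds the risk of one estimator under every design. Theorem 2 shows that, if visits are separated, no estimator improves on this bound by more than a constant, even with knowledge of the design law. Theorem 4 computes the rate for every fixed schedule whose gaps are at most half the range of entry ages, when entry age has a density bounded above and below. The best attainable $L_2$ rates are as follows.

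| Visits per subject | Best rate over such schedules |
|---|---|
| 2 | no consistent estimator |
| 3 | $n^{-r/(2r+2)}$ |
| 4 | $(n/\log n)^{-r/(2r+1)}$ |
| 5 or more | $n^{-r/(2r+1)}$, for almost every schedule |

Thus the rate of Zhao et al. (2019) can hold when the design is singular and the angle between the component spaces is zero.

Several ingredients come from earlier work. For linear models with ellipsoidal constraints, the near-optimality of linear estimators and variational formulas for the risk are due to Donoho, Liu and MacGibbon (1990), Juditsky and Nemirovski (2018) and, with random design, Pathak, Wainwright and Xiao (2024). These are the closest results to Theorems 1 and 2, and our duality argument follows theirs. Undersmoothing followed by a second smoothing is used by Horowitz, Klemelä and Mammen (2006), and the linearization of penalized likelihood goes back to Cox and O'Sullivan (1990). Diophantine approximation is known to govern boxcar deconvolution (Johnstone and Raimondo (2004); De Canditiis and Pensky (2006)), and periodic ambiguities are familiar in age-period-cohort models (Holford (2006)). To our knowledge, the new steps are a linearization of the count model that is valid uniformly over all designs, and the rates for visit schedules.

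Section 2 defines the model and the estimators. Section 3 states the general results, and Section 4 applies them to visit schedules. Section 5 discusses limitations. The proofs are in the Supplementary Materials at the end of the paper.

## 2. Model and Penalized Spline Estimators

Let $\mathbb N$ be a counting process. The design of a subject is $D=(K,T_1,\dots,T_K,Z)$. Here $1\le K<\infty$, the visit times $T_1<\dots<T_K$ lie in a compact interval $\mathcal T\subset(0,\infty)$, and $Z\in[0,1]^p$. We observe $n$ independent copies of $(D,\mathbb N(T_1),\dots,\mathbb N(T_K))$, and write $N_{ij}$ for the count of subject $i$ at time $T_{ij}$. The model is

$$E\{\mathbb N(T_j)\mid D\}=\Lambda_0(T_j)\exp\{\beta_{01}(Z_1)+\dots+\beta_{0p}(Z_p)\}. \tag{2.1}$$

This follows from the mean model of Zhao et al. (2019) when the visits are independent of $\mathbb N$ given $Z$.

Put $\lambda=\log\Lambda$ and $\theta=(\lambda,\beta_1,\dots,\beta_p)$, and fix an integer $r\ge2$. Let $\mathcal H$ be the Hilbert space of all $\theta$ whose components have $r$ square-integrable derivatives and satisfy $\int_0^1\beta_k=0$. The squared norm $\|\theta\|^2$ is the sum of the squared $L_2$ norms of the derivatives of orders $0,\dots,r$ of all components. Point evaluation is continuous on $\mathcal H$, so

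$$f_\theta(t,z):=\lambda(t)+\sum_k\beta_k(z_k)=\langle x(t,z),\theta\rangle,\qquad \|x(t,z)\|\le\kappa,$$

for a constant $\kappa$. Write $x_{ij}=x(T_{ij},Z_i)$ and $\omega_{ij}=1/K_i$, and define the operators

$$G_i=\sum_j\omega_{ij}\,x_{ij}\otimes x_{ij},\qquad \hat G=\frac1n\sum_iG_i,\qquad G=EG_1,$$

$$\hat M=(I+n\hat G)^{-1},\qquad M_n=(I+nG)^{-1}.$$

If $\nu$ is the law of $(T,Z)$ for a visit $T$ chosen at random from a subject's visits, then $\langle u,Gu\rangle=\int f_u^2\,d\nu$.

Estimation has two steps. Let $B$ be a bound on $\|\theta_0\|$ and let $L=\kappa B$. Let $\psi$ be the twice continuously differentiable function that equals $e^y$ on $[-L,L]$ and is quadratic on either side of this interval. The first step is

$$\tilde\theta=\arg\max_{\theta\in\mathcal H}\Big[\sum_{i,j}\omega_{ij}\big\{N_{ij}\langle x_{ij},\theta\rangle-\psi(\langle x_{ij},\theta\rangle)\big\}-\frac12\|\theta\|^2\Big]. \tag{2.2}$$

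The criterion is a weighted and penalized Poisson pseudolikelihood, altered only where the true log mean cannot lie. It is strongly concave, and its maximizer is a smoothing spline in the span of the $x_{ij}$. The penalty is light, so $\tilde\theta$ is undersmoothed.

The second step depends on the target $J\theta_0$, where $J\neq0$ is a compact linear map from $\mathcal H$ to a separable Hilbert space. The main example is

$$J_0\theta=(\lambda|_{\mathcal T_0},\beta_1,\dots,\beta_p)\in L_2(\mathcal T_0)\times L_2[0,1]^p,$$

for an interval $\mathcal T_0\subset\mathcal T$. Single components, first derivatives, point values and other weight measures are also covered. For a positive operator $M$, let

$$\Phi_J(M)=\inf_Q\big\{\|J-Q\|^2+\operatorname{tr}(QMQ^*)\big\}, \tag{2.3}$$

where $Q$ ranges over the maps of finite rank and $\|J-Q\|$ is the operator norm. Fix a sequence of such maps that is dense in Hilbert–Schmidt norm. Let $\hat Q$ be its first member at which the criterion in (2.3), with $M=\hat M$, is at most $2\Phi_J(\hat M)$. The estimator of $J\theta_0$ is $\hat Q\tilde\theta$.

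For $J=J_0$, the estimate of $\lambda_0$ may be projected onto the nondecreasing functions bounded by $L$. This does not increase its $L_2$ error, and exponentiation then gives an estimate of $\Lambda_0$ with an error of the same order.

## 3. Asymptotic Results

We use the following conditions, with a fixed $B\ge22$.

**A1** Model (2.1) holds.

**A2** $\theta_0\in\mathcal H$ and $\|\theta_0\|\le B$.

**A3** $E\{\mathbb N(T_j)^3\mid D\}\le B$ for all $j\le K$.

**A4** For some $\eta>0$, almost surely $T_{j+1}-T_j\ge\eta$ for all $j<K$.

**Remark 1.** A1–A3 place no restriction on the law of $D$ or on the dependence within a subject. Zhao et al. (2019) assume, in addition to overlap, a bounded number of visits, an exponential moment, and a positive lower bound on $\Lambda_0'$. A4 is needed only for lower bounds. The value 22 ensures that Poisson counts with mean at most 2 satisfy A3.

For a given law of $D$, define

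$$\mathcal R_n(J)=\inf_{\hat\vartheta}\,\sup\,E\|\hat\vartheta-J\theta_0\|^2 .$$

The supremum is over all distributions that have this design law and satisfy A1–A3. The estimators in the infimum may use the design law.

**Theorem 1.** *Under A1–A3, for every $n$ and every $v\in\mathcal H$,*

$$E\{\langle v,\tilde\theta-\theta_0\rangle^2\mid D_1,\dots,D_n\}\le C\langle v,\hat Mv\rangle. \tag{3.1}$$

*Moreover, for every design law and every $J$,*

$$E\|\hat Q\tilde\theta-J\theta_0\|^2\le C\,\Phi_J(M_n). \tag{3.2}$$

*The constant $C$ depends only on $r$, $p$, $\mathcal T$ and $B$.*

**Theorem 2.** *For every design law satisfying A4, every $n$ and every $J$,*

$$\mathcal R_n(J)\ge c\,\Phi_J(M_n),$$

*where $c>0$ depends only on $r$, $p$, $\mathcal T$ and $\eta$. Hence $\mathcal R_n(J)\asymp\Phi_J(M_n)$, and $\hat Q\tilde\theta$ attains this order.*

Explicit second steps give the familiar rate. Let $P_m$ be the $L_2$ projection onto piecewise polynomials of degree $r-1$ on $m$ equal subintervals, applied to each component.

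**Corollary 1.** *Assume A1–A3 and put $\rho=n^{-2r/(2r+1)}$.*

*(a) Let $\check\theta=(\hat G+\rho I)^{-1}\hat G\tilde\theta$. For every design law, $\|\check\theta\|=O_p(1)$ and $\int(f_{\check\theta}-f_{\theta_0})^2d\nu=O_p(\rho)$.*

*(b) Suppose that the components of $\theta_0$ have bounded $r$th derivatives, and that for some $B_1$,*

$$|(P_mu_k)(y)|^2\le B_1\,m\int f_u^2\,d\nu \tag{3.3}$$

*for all $m$, all $u\in\mathcal H$, all components $u_k$ of $J_0u$ and all points $y$. Take $m=\lceil n^{1/(2r+1)}\rceil$. Then each component of $P_mJ_0\tilde\theta$ has mean squared error $O(\rho)$, uniformly over the points of its domain.*

**Remark 2.** Take $p=1$. Condition C7 of Zhao et al. (2019), applied to centered functions and with $K$ bounded, gives $E\operatorname{var}\{g(Z)\mid T\}\ge c\operatorname{var}g(Z)$ under $\nu$. Part (a) then yields their rate in their metric, up to the constant that can be moved between $\lambda$ and $\beta$. They fix this constant by $\beta(0)=0$, which requires estimation at a point. Part (b) supplies this, and so gives their conclusion with their normalization when the visits lie in $\mathcal T_0$. Since $|(P_mg)(y)|^2\le Cm\int g^2$, condition (3.3) follows from the overlap inequality

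$$\|J_0u\|^2\le C\int f_u^2\,d\nu,\qquad u\in\mathcal H. \tag{3.4}$$

Section 4 shows that (3.3) is strictly weaker than (3.4).

The next result concerns a continuous linear functional $\ell$ on $\mathcal H$. Let $d\nu_0=\exp(f_{\theta_0})\,d\nu$.

**Theorem 3.** *Fix a distribution satisfying A1–A3, and suppose that*

$$\ell(u)^2\le R\int f_u^2\,d\nu\quad\text{for some }R<\infty\text{ and all }u\in\mathcal H. \tag{3.5}$$

*Let $w$ be the element of the $L_2(\nu_0)$ closure of $\{f_u\}$ for which $\ell(u)=\int wf_u\,d\nu_0$. Then*

$$\sqrt n\,\ell(\tilde\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_i+o_p(1)\to_dN(0,E\varphi_1^2),$$

*where $\varphi_i=\sum_j\omega_{ij}\,w(T_{ij},Z_i)\{N_{ij}-\exp f_{\theta_0}(T_{ij},Z_i)\}$. If A4 holds and (3.5) fails, then $n\mathcal R_n(\ell)\to\infty$.*

**Remark 3.** The test of Zhao et al. (2019) uses $E\beta(Z)$ with $\beta(0)=0$, which in our normalization is $E\beta(Z)-\beta(0)$. If $Z$ has no atom at zero, a narrow bump at zero violates (3.5). Under A4, this functional therefore cannot be estimated with maximal mean squared error $O(1/n)$. Theorem 3 does not cover it, and does not assert uniformity over a class of functionals.

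## 4. Application

We return to the example of Section 1. Let $p=1$, and let the entry age $Z$, rescaled to $[0,1]$, have a density between $1/B$ and $B$. Each subject has $K\ge2$ visits, at the ages

$$T_j=Z+\tau_j+\sigma U_j,\qquad 2\eta\le\tau_{j+1}-\tau_j\le\tfrac12,\qquad 0\le\sigma\le\eta/2. \tag{4.1}$$

The $\tau_j$ form the schedule. Each $U_j$ is uniform on $[-1,1]$ and independent of $Z$, so $\sigma$ measures departures from the schedule. Condition A4 holds. We take $\mathcal T_0=[\tau_1,1+\tau_K]$.

Let $\alpha\in\mathbb R^{K-2}$ have coordinates $\alpha_j=(\tau_j-\tau_1)/(\tau_2-\tau_1)$ for $j=3,\dots,K$. Let $\delta_l$ be the distance in the maximum norm from $l\alpha$ to $\mathbb Z^{K-2}$, with $\delta_l=0$ if $K=2$. With the convention $1/0=\infty$, define

$$s_l=\delta_l^2+\min(1,l^2\sigma^2),\qquad V_m=\sum_{l=1}^m\frac1{s_l},\qquad m_n=\min\{m\ge1:m^{2r}V_m\ge n\}.$$

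**Theorem 4.** *For every design of the form (4.1) and every $n$,*

$$\mathcal R_n(J_0)\asymp m_n^{-2r},$$

*and $\hat Q\tilde\theta$ attains this order. The constants depend only on $r$, $K$, $\eta$, $\mathcal T$ and $B$.*

Call $\alpha$ badly approximable if $\delta_l\ge c\,l^{-1/(K-2)}$ for some $c>0$ and all $l\ge1$. This holds whenever $1,\alpha_3,\dots,\alpha_K$ form a basis of a real number field of degree $K-1$ (Cassels (1957, Chapter V)). An example is the schedule with successive gaps proportional to $2^{j/(K-1)}$, $j=0,\dots,K-2$.

**Corollary 2.** *Consider a fixed schedule in (4.1), with $\sigma=0$ in (a)–(d).*

*(a) If $K=2$, or if all the $\alpha_j$ are rational, then $\mathcal R_n(J_0)$ does not tend to zero.*

*(b) If $K=3$, then $\mathcal R_n(J_0)\ge c\,n^{-2r/(2r+2)}$. This is the exact order when $\alpha$ is badly approximable.*

*(c) If $K=4$, then $\mathcal R_n(J_0)\ge c\,(n/\log n)^{-2r/(2r+1)}$. This is the exact order when $\alpha$ is badly approximable.*

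*(d) If $K\ge5$, then for almost every $\alpha$, and for every badly approximable $\alpha$, $\mathcal R_n(J_0)\asymp n^{-2r/(2r+1)}$ and (3.3) holds.*

*(e) If the schedule is equally spaced, then uniformly in $0<\sigma\le\eta/2$,*

$$\mathcal R_n(J_0)\asymp\min\{1,\ n^{-2r/(2r+1)}+(n\sigma^2)^{-1}\}.$$

**Remark 4.** When $\sigma=0$, the law $\nu$ is carried by $K$ line segments. Also $\inf_l\delta_l=0$ by Dirichlet's theorem, so (3.4) fails for every schedule; see (S.7). The threshold of five visits has a simple interpretation. The ratio $V_m/m$ averages $|y|^{-2}$ along an orbit in a torus of dimension $K-2$, and this function is integrable exactly when $K-2\ge3$.

## 5. Discussion and Conclusions

For separated visits, the quantity $\Phi_J(M_n)$ gives the minimax risk of the additive proportional mean model under each design law, and one estimator attains it under all of them. Overlap is sufficient for the rate $n^{-r/(2r+1)}$ but is not necessary. In design (4.1), five suitably spaced visits give this rate with no randomness in the schedule. Equally spaced visits give it only if the departures from the schedule are at least of order $n^{-1/(4r+2)}$.

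The estimator uses $r$ and $B$, and we have not considered adaptation to them. Without A4 the upper bound remains valid, but it need not be sharp, because increments between close visits can carry extra information. The results concern rates rather than constants. We have not studied the numerical solution of the convex problem (2.3), or the performance of the method on simulated or real data.

## Supplementary Materials

The constants $c,C>0$ may change from line to line. We write $A\preceq A'$ when $A'-A$ is positive semidefinite. For a bounded operator $A\succeq I$ we use the identity

$$\langle v,A^{-1}v\rangle=\sup_{u\ne0}\frac{\langle v,u\rangle^2}{\langle u,Au\rangle}. \tag{S.1}$$

### S1. Two lemmas

The first lemma shows that no design can have many visits of high leverage.

**Lemma 1.** *(a) Let $\Gamma=\int x\otimes x\,d\mu$, where $\mu$ is a measure of total mass $k<\infty$ on $\mathcal T\times[0,1]^p$. For every integer $m\ge1$,*

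$$\operatorname{tr}\{\Gamma(I+\Gamma)^{-1}\}\le C(m+km^{1-2r}).$$

*(b) Let $h_{ij}=\langle x_{ij},\hat Mx_{ij}\rangle$ and $h^*=\max h_{ij}\le\kappa^2$. For all $D_1,\dots,D_n$,*

$$\sum_{i,j}\omega_{ij}h_{ij}^{3/2}\le C(h^*)^{1/6}.$$

*Proof.* (a) Consider the subspace of those $u\in\mathcal H$ whose components vanish, together with their first $r-1$ derivatives, at $m+1$ equally spaced points including the endpoints. Let $\Pi$ project onto its orthogonal complement, so $\Pi$ has rank at most $Cm$. On the subspace, Taylor's formula and the Cauchy–Schwarz inequality give $|f_u|\le Cm^{1/2-r}\|u\|$. Thus $\|(I-\Pi)x(t,z)\|^2\le Cm^{1-2r}$. Split the trace between the ranges of $\Pi$ and $I-\Pi$. Bound $\Gamma(I+\Gamma)^{-1}$ by $I$ on the first and by $\Gamma$ on the second.

(b) For $0<y\le\kappa^2$, let $k(y)$ and $\Gamma_y$ be the sums of $\omega_{ij}$ and of $\omega_{ij}x_{ij}\otimes x_{ij}$ over the visits with $h_{ij}>y$. Since $\hat M\preceq(I+\Gamma_y)^{-1}$ and $r\ge2$, part (a) gives

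$$y\,k(y)\le\operatorname{tr}(\Gamma_y\hat M)\le C\{m+k(y)m^{-3}\}.$$

Take the smallest $m$ with $Cm^{-3}\le y/2$. Then $k(y)\le Cy^{-4/3}$, and

$$\sum\omega_{ij}h_{ij}^{3/2}=\frac32\int_0^{h^*}y^{1/2}k(y)\,dy\le C(h^*)^{1/6}.\qquad\square$$

The second lemma is related to the ridge regression bounds of Mourtada and Rosasco (2022). A similar recursion appears in Chen, Epperly, Tropp and Webber (2025).

**Lemma 2.** *Let $A_0\succeq I$ be bounded. Let $\Gamma_1,\dots,\Gamma_n$ be independent and identically distributed with mean $\Gamma$, and suppose that $0\preceq\Gamma_i\preceq hA_0$. Then*

$$E\Big(A_0+\sum_{i=1}^n\Gamma_i\Big)^{-1}\preceq\Big(A_0+\frac n{1+h}\Gamma\Big)^{-1}.$$

*Proof.* Put $X_j=(A_0+\sum_{i\le j}\Gamma_i)^{-1}$, $\bar X_j=EX_j$ and $a=1/(1+h)$. The operator $Y=X_j^{1/2}\Gamma_{j+1}X_j^{1/2}$ lies between $0$ and $hI$, so $(I+Y)^{-1}\preceq I-aY$. Hence $X_{j+1}\preceq X_j-aX_j\Gamma_{j+1}X_j$. Jensen's inequality gives $E(X_j\Gamma X_j)\succeq\bar X_j\Gamma\bar X_j$. By independence,

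$$\bar X_{j+1}\preceq\bar X_j-a\bar X_j\Gamma\bar X_j\preceq(\bar X_j^{-1}+a\Gamma)^{-1},$$

where the last step uses $1-y\le(1+y)^{-1}$ for $y\ge0$. Therefore $\bar X_{j+1}^{-1}\succeq\bar X_j^{-1}+a\Gamma$, and induction finishes the proof. $\square$

Taking $A_0=I$ and $h=\kappa^2$, we obtain

$$E\hat M\preceq(1+\kappa^2)M_n. \tag{S.2}$$

### S2. Proof of Theorem 1

In the first two steps, expectations are conditional on the designs. Put $\mu_{ij}=\exp\langle x_{ij},\theta_0\rangle$ and $\varepsilon_{ij}=N_{ij}-\mu_{ij}$, and define

$$H_n=I+\sum\omega_{ij}\mu_{ij}\,x_{ij}\otimes x_{ij},\qquad \theta^\circ=\theta_0+H_n^{-1}\Big(\sum\omega_{ij}\varepsilon_{ij}x_{ij}-\theta_0\Big).$$

Since $|f_{\theta_0}|\le L$, we have $e^{-L}\hat M^{-1}\preceq H_n\preceq e^L\hat M^{-1}$.

*Step 1: the linear term.* Fix $v$ and let $u=H_n^{-1}v$. Then

$$\langle v,\theta^\circ-\theta_0\rangle=\sum_i\zeta_i-\langle u,\theta_0\rangle,\qquad \zeta_i=\sum_j\omega_{ij}\varepsilon_{ij}\langle u,x_{ij}\rangle.$$

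The $\zeta_i$ are independent with mean zero. By A3 and the inequalities of Minkowski and Cauchy–Schwarz, $\|\zeta_i\|_{L_3}^2\le C\langle u,G_iu\rangle$. The Marcinkiewicz–Zygmund inequality gives $\|\sum\zeta_i\|_{L_3}^2\le C\sum\|\zeta_i\|_{L_3}^2$. Also $|\langle u,\theta_0\rangle|\le B\|u\|$. Therefore

$$\|\langle v,\theta^\circ-\theta_0\rangle\|_{L_3}^2\le C\langle u,\hat M^{-1}u\rangle\le C\langle v,\hat Mv\rangle. \tag{S.3}$$

*Step 2: the remainder.* Let $e_{ij}=\langle x_{ij},\theta^\circ-\theta_0\rangle$ and

$$b_{ij}=\psi'(\langle x_{ij},\theta^\circ\rangle)-\mu_{ij}-\mu_{ij}e_{ij}.$$

At $\langle x_{ij},\theta_0\rangle$, both $\psi'$ and $\psi''$ equal $\mu_{ij}$. Since $\psi''$ is bounded and Lipschitz,

$$b_{ij}^2\le C\min(e_{ij}^2,e_{ij}^4)\le C|e_{ij}|^3.$$

The score equation for (2.2) and the definition of $\theta^\circ$ read

$$\tilde\theta+\sum\omega_{ij}\{\psi'(\langle x_{ij},\tilde\theta\rangle)-N_{ij}\}x_{ij}=0,$$

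$$\theta^\circ+\sum\omega_{ij}\{\psi'(\langle x_{ij},\theta^\circ\rangle)-b_{ij}-N_{ij}\}x_{ij}=0.$$

Subtract, and take the inner product with $\Delta=\tilde\theta-\theta^\circ$. As $\psi''\ge e^{-L}$,

$$e^{-L}\langle\Delta,\hat M^{-1}\Delta\rangle\le\Big|\sum\omega_{ij}b_{ij}\langle x_{ij},\Delta\rangle\Big|\le\Big(\sum\omega_{ij}b_{ij}^2\Big)^{1/2}\langle\Delta,\hat M^{-1}\Delta\rangle^{1/2}.$$

By (S.3) with $v=x_{ij}$, we have $E|e_{ij}|^3\le Ch_{ij}^{3/2}$. Lemma 1(b) now yields

$$E\langle\Delta,\hat M^{-1}\Delta\rangle\le C(h^*)^{1/6}\le C. \tag{S.4}$$

Since $\langle v,\Delta\rangle^2\le\langle v,\hat Mv\rangle\langle\Delta,\hat M^{-1}\Delta\rangle$, (S.3) and (S.4) prove (3.1).

*Step 3: the risk.* Let $Q$ have finite rank and depend only on the designs. Apply (3.1) to $v=Q^*\phi$ and sum over an orthonormal basis $\{\phi\}$ of the range of $Q$. This gives

$$E\{\|Q(\tilde\theta-\theta_0)\|^2\mid D_1,\dots,D_n\}\le C\operatorname{tr}(Q\hat MQ^*). \tag{S.5}$$

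Since $\|(J-\hat Q)\theta_0\|\le B\|J-\hat Q\|$, the conditional risk of $\hat Q\tilde\theta$ is at most $C\Phi_J(\hat M)$. The expectation of an infimum is at most the infimum of the expectations. Thus (S.2) gives $E\Phi_J(\hat M)\le C\Phi_J(M_n)$, which proves (3.2). $\square$

### S3. Proof of Theorem 2

**Lemma 3.** *Assume A4. If a linear map $A:\mathbb R^d\to\mathcal H$ sends $[-1,1]^d$ into the unit ball, then*

$$\mathcal R_n(J)\ge c\operatorname{tr}\{JA(I+nA^*GA)^{-1}A^*J^*\}.$$

*Proof.* Let $\theta_*$ have $\lambda(t)=\epsilon_0t$ and all $\beta_k=0$. Put $\theta_\xi=\theta_*+\epsilon_1A\xi$ for $\xi\in[-1,1]^d$. As $r\ge2$, the norm of $\mathcal H$ controls first derivatives uniformly. We can therefore fix $\epsilon_0,\epsilon_1>0$, depending only on $r$, $p$ and $\mathcal T$, so that

$$\|\theta_\xi\|\le1,\qquad |f_{\theta_\xi}|\le\log2,\qquad \lambda_\xi'\ge\epsilon_0/2.$$

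Given $D$, let $\mathbb N$ be a Poisson process with mean function $\exp f_{\theta_\xi}(t,Z)$ on $\mathcal T$, extended linearly to zero at time zero. Then A1–A3 hold.

Write $\mu_j=\exp f_{\theta_\xi}(T_j,Z)$, and let $\dot\mu_j=\mu_jf_u(T_j,Z)$ be its derivative in a direction $u\in\mathcal H$. Set $\mu_0=\dot\mu_0=0$. By A4, $K\le C$ and $\mu_j-\mu_{j-1}\ge c$. The Fisher information of one subject in the direction $u$ is thus

$$E\sum_j\frac{(\dot\mu_j-\dot\mu_{j-1})^2}{\mu_j-\mu_{j-1}}\le C\langle u,Gu\rangle.$$

So the information matrix of the sample satisfies $\mathcal I(\xi)\preceq CnA^*GA$.

Give $\xi$ the prior density $\prod_l\cos^2(\pi\xi_l/2)$, whose information matrix is $\pi^2I$. The van Trees inequality (Van Trees (1968); Gill and Levit (1995)) states that every estimator $\hat\xi$ satisfies

$$E(\hat\xi-\xi)(\hat\xi-\xi)^{\mathrm T}\succeq\{\pi^2I+E\mathcal I(\xi)\}^{-1},$$

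where the expectations include the prior. Projecting an estimator of $J\theta_\xi$ onto the affine space $J\theta_*+JA\mathbb R^d$ does not increase its loss, and puts it in the form $J\theta_*+\epsilon_1JA\hat\xi$. The lemma follows on taking traces. $\square$

Let $\mathcal S$ be the set of positive operators on $\mathcal H$ with trace at most one. Put $\Phi=\Phi_J(M_n)$ and

$$F(Q,\Sigma)=\operatorname{tr}\{(J-Q)\Sigma(J-Q)^*\}+\operatorname{tr}(QM_nQ^*).$$

Then $\Phi=\inf_Q\max_{\Sigma\in\mathcal S}F(Q,\Sigma)$. The set $\mathcal S$ is convex, and it is weak-star compact in the dual of the compact operators. Since $J-Q$ is compact, $F$ is affine and weak-star continuous in $\Sigma$. It is convex and Hilbert–Schmidt continuous in $Q$. The minimax theorem of Sion (1958) allows the infimum and maximum to be interchanged under these conditions. Hence some $\Sigma\in\mathcal S$ satisfies $F(Q,\Sigma)\ge\Phi$ for all $Q$.

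Write $\Sigma=\sum_la_l^2\,v_l\otimes v_l$ with orthonormal $v_l$, and let $\Sigma_d$ be the sum of the first $d$ terms. We claim that, for $d$ large,

$$F(Q,\Sigma_d)\ge\Phi/2\quad\text{for all }Q. \tag{S.6}$$

This is clear if $\operatorname{tr}(QM_nQ^*)\ge\Phi$. Otherwise $\|Q\|^2\le(1+n\kappa^2)\Phi$, and the bound $F(Q,\Sigma)-F(Q,\Sigma_d)\le\|J-Q\|^2\operatorname{tr}(\Sigma-\Sigma_d)$ tends to zero uniformly over such $Q$.

Define $A\xi=\sum_{l\le d}a_l\xi_lv_l$. This map sends the cube into the unit ball, and $AA^*=\Sigma_d$. Put $Y=A^*M_n^{-1}A$, so that $Y\succeq nA^*GA$, and take $Q=JA(I+Y)^{-1}A^*M_n^{-1}$. Then

$$(J-Q)A=JA(I+Y)^{-1},\qquad QM_nQ^*=JA(I+Y)^{-1}Y(I+Y)^{-1}A^*J^*.$$

Substitution in (S.6) gives

$$\Phi/2\le\operatorname{tr}\{JA(I+Y)^{-1}A^*J^*\}\le\operatorname{tr}\{JA(I+nA^*GA)^{-1}A^*J^*\}.$$

Lemma 3 completes the proof. $\square$

### S4. Proof of Corollary 1

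(a) We use the effective dimension argument of kernel ridge regression (Caponnetto and De Vito (2007)). By Lemma 1(a) with $k=1/\rho$, the traces of $\hat G(\hat G+\rho I)^{-1}$ and $G(G+\rho I)^{-1}$ are at most $C\rho^{-1/(2r)}=Cn\rho$. With $Q=(\hat G+\rho I)^{-1/2}\hat G$,

$$(\hat G+\rho I)^{1/2}(\check\theta-\theta_0)=Q(\tilde\theta-\theta_0)-\rho(\hat G+\rho I)^{-1/2}\theta_0.$$

The last term has squared norm at most $B^2\rho$. Also $\operatorname{tr}(Q\hat MQ^*)\le n^{-1}\operatorname{tr}\{\hat G(\hat G+\rho I)^{-1}\}\le C\rho$. By (S.5), the left side has squared norm $O_p(\rho)$. In particular $\|\check\theta\|=O_p(1)$.

For $a\ge1$, let $X_i=(G+a\rho I)^{-1/2}G_i(G+a\rho I)^{-1/2}$. Then

$$E\|X_i\|_{\rm HS}^2\le\frac{\kappa^2}{a\rho}E\operatorname{tr}X_i\le\frac{Cn}a.$$

With probability at least $1-C/a$, the average of the $X_i$ is therefore within $1/2$ of its mean in operator norm. On this event $G\preceq2a(\hat G+\rho I)$, which proves (a).

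(b) The approximation error of $P_m$ is $O(m^{-r})$ uniformly. By (3.3) and (S.1), the representer $v$ of $u\mapsto(P_mu_k)(y)$ satisfies $\langle v,M_nv\rangle\le B_1m/n$. Now apply (3.1) and (S.2). $\square$

### S5. Proof of Theorem 3

Write $\ell=\langle v,\cdot\rangle$. Let $\bar h_n$ be the supremum of $\langle x(t,z),H_n^{-1}x(t,z)\rangle$ over the support of $\nu$. We first show that $\bar h_n\to0$ almost surely.

Cover the support by finitely many balls of radius $\epsilon$ centered in it. In each ball, the total weight $W=\sum\omega_{ij}$ of the visits tends to infinity almost surely. If $\langle u,H_nu\rangle\le1$, then $f_u$ is Lipschitz with constant $C$, and $f_u^2\le e^L/W$ at some visit in the ball. Thus $|f_u|\le(e^L/W)^{1/2}+C\epsilon$ throughout the ball, and (S.1) proves the claim.

Almost surely $h^*\le e^L\bar h_n$, so (S.4) gives $\langle\Delta,\hat M^{-1}\Delta\rangle=o_p(1)$. By (3.5), (S.1) and (S.2), $n\langle v,\hat Mv\rangle=O_p(1)$. Hence $\sqrt n\,\ell(\Delta)=o_p(1)$.

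With $u_n=nH_n^{-1}v$, the linear term is

$$\sqrt n\,\ell(\theta^\circ-\theta_0)=n^{-1/2}\sum\omega_{ij}\varepsilon_{ij}f_{u_n}(T_{ij},Z_i)-n^{-1/2}\langle u_n,\theta_0\rangle.$$

Let $R_0=\int w^2d\nu_0$, so that $\ell(u)^2\le R_0\int f_u^2d\nu_0$. Condition on the first $k$ designs and apply Lemma 2 with $A_0=H_k$ and $h=e^L\bar h_k$. By (S.1),

$$E\langle v,H_n^{-1}v\rangle\le\frac{(1+e^LE\bar h_k)R_0}{n-k}.$$

Letting $n\to\infty$ and then $k\to\infty$, we get $\limsup nE\langle v,H_n^{-1}v\rangle\le R_0$. For a fixed $u\in\mathcal H$, put

$$\Xi_n=n^{-1}\langle u_n-u,H_n(u_n-u)\rangle=n\langle v,H_n^{-1}v\rangle-2\ell(u)+n^{-1}\langle u,H_nu\rangle.$$

It follows that $\limsup E\Xi_n\le\int(f_u-w)^2d\nu_0$. By A3 and the independence of subjects,

$$E\Big\{\sqrt n\,\ell(\theta^\circ-\theta_0)-n^{-1/2}\sum\varphi_i\Big\}^2\le C\Big\{E\Xi_n+\frac{\|u\|^2}n+\int(f_u-w)^2d\nu_0\Big\}.$$

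Since $f_u$ can be taken arbitrarily close to $w$, the left side tends to zero. The $\varphi_i$ have mean zero and finite variance, so the central limit theorem applies.

For the converse, $M_n\preceq I$ gives

$$\Phi_\ell(M_n)=\inf_{u}\{\|v-u\|^2+\langle u,M_nu\rangle\}\ge\tfrac12\langle v,M_nv\rangle.$$

If (3.5) fails, then $n\langle v,M_nv\rangle\to\infty$ by (S.1). Theorem 2 completes the proof. $\square$

### S6. Proof of Theorem 4

Shift the time axis so that $\tau_1=0$, and put $\gamma=\tau_2$. For a real $\gamma$-periodic function $g(t)=\sum_lc_le^{2\pi ilt/\gamma}$, let $\bar g=\int_0^1g$ and $Sg=(g-\bar g,\ \bar g-g)$. Then $f_{Sg}(t,z)=g(t)-g(z)$. Parseval's identity gives, with sums over $l\ne0$,

$$\|J_0Sg\|^2\asymp\sum|c_l|^2,\qquad \|Sg\|^2\le C\sum l^{2r}|c_l|^2,\qquad \langle Sg,GSg\rangle\le C\sum s_{|l|}|c_l|^2. \tag{S.7}$$

The last bound uses $|e^{2\pi il(\tau_j+\sigma U_j)/\gamma}-1|^2\le Cs_{|l|}$.

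The next lemma shows that these periodic directions are the only poorly determined ones. It is a quantitative relative of the periodicity theorem of Fine and Wilf (1965).

**Lemma 4.** *There is a linear map $u\mapsto g$ from $\mathcal H$ to the $\gamma$-periodic functions such that, with $\epsilon^2=\langle u,Gu\rangle$,*

$$\sum_{l\ne0}l^{2r}|c_l|^2\le C\|u\|^2,\qquad \|J_0(u-Sg)\|\le C\epsilon,\qquad \sum_{l\ne0}s_{|l|}|c_l|^2\le C\epsilon^2.$$

*Proof.* Write $u=(\lambda,\beta)$ and $\lambda_j=\lambda(\cdot+\tau_j)$. We first show that

$$\|\lambda_j+\beta\|_{L_2[0,1]}\le C\epsilon,\qquad j=1,\dots,K. \tag{S.8}$$

This is immediate if $\sigma=0$. For $\sigma>0$, let $\Omega=\{(y,z)\in[0,1]^2:|y-z|\le\sigma\}$. Then $\sigma^{-1}\iint_\Omega\{\lambda_j(y)+\beta(z)\}^2\le C\epsilon^2$. For $(y,y')\in\Omega$, the points $z\in[0,1]$ within $\sigma$ of both $y$ and $y'$ form a set of length at least $\sigma$. Add and subtract $\beta(z)$ and average over this set to obtain

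$$\sigma^{-1}\iint_\Omega\{\lambda_j(y)-\lambda_j(y')\}^2\,dy\,dy'\le C\epsilon^2. \tag{S.9}$$

Now write $\lambda_j(z)+\beta(z)=\{\lambda_j(y)+\beta(z)\}+\{\lambda_j(z)-\lambda_j(y)\}$, and average over the $y$ with $(y,z)\in\Omega$. This gives (S.8).

Choose a smooth function $0\le\chi\le1$, supported in $[0,2\gamma]$, with $\chi(t)+\chi(t+\gamma)=1$ on $[0,\gamma]$. Define

$$g(t)=\sum_{k\in\mathbb Z}(\chi\lambda)(t+k\gamma).$$

The first assertion follows from the product rule and Parseval's identity.

On $[0,\gamma]$ we have $g-\lambda=\chi(\cdot+\gamma)(\lambda_2-\lambda_1)$. By (S.8), $\|\lambda_2-\lambda_1\|_{L_2[0,1]}\le C\epsilon$. Translating by $\gamma$ at most $\lceil1/\gamma\rceil$ times gives $\|\lambda-g\|_{L_2[0,1+\gamma]}\le C\epsilon$. Using (S.8) again,

$$\|\beta+g\|_{L_2[0,1]}\le C\epsilon,\qquad \|\lambda_j-g\|_{L_2[0,1]}\le C\epsilon\quad\text{for all }j. \tag{S.10}$$

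Suppose that $\|\lambda-g\|_{L_2[0,1+\tau_{j-1}]}\le C\epsilon$ for some $j\ge3$. The gaps are at most $1/2$, so $\tau_j+\gamma\le1+\tau_{j-1}$. Comparison with (S.10) on $[0,\gamma]$ yields

$$\|g(\cdot+\tau_j)-g\|_{L_2[0,\gamma]}\le C\epsilon. \tag{S.11}$$

By periodicity, the same bound holds on $[0,1]$. Then (S.10) gives $\|\lambda-g\|_{L_2[\tau_j,1+\tau_j]}\le C\epsilon$. By induction, (S.11) holds for all $j$ and $\|\lambda-g\|_{L_2(\mathcal T_0)}\le C\epsilon$. Since $\int_0^1\beta=0$, (S.10) also gives $|\bar g|\le C\epsilon$. This proves the second assertion.

Apply Parseval's identity to (S.11) and use $|e^{2\pi iy}-1|\ge4\operatorname{dist}(y,\mathbb Z)$. This gives $\sum\delta_{|l|}^2|c_l|^2\le C\epsilon^2$. If $\sigma>0$, then (S.10) allows us to replace $\lambda_1$ by $g$ in (S.9). Restricting the integral to $y\in[0,\gamma]$ and $0\le y'-y\le\sigma$, we get

$$\sum|c_l|^2\,\frac1\sigma\int_0^\sigma|e^{2\pi ilt/\gamma}-1|^2dt\le C\epsilon^2.$$

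The average over $t$ equals $2(1-y^{-1}\sin y)$ with $y=2\pi l\sigma/\gamma$, which is at least $c\min(1,l^2\sigma^2)$. This proves the third assertion. $\square$

*Upper bound.* Let $m=m_n$. If $m=1$, take $Q=0$ in (2.3). Otherwise let $g_m$ retain the frequencies $0<|l|<m$ of $g$, and set

$$Qu=J_0Sg_m+P_mJ_0(u-Sg).$$

Lemma 4 and (S.7) give $\|u-Sg\|\le C\|u\|$. Piecewise Taylor approximation gives $\|(I-P_m)J_0\|\le Cm^{-r}$. Together with the first bound of Lemma 4, these show that $\|J_0-Q\|\le Cm^{-r}$.

Next, $\|Qu\|^2$ is at most a constant times a sum of squares of linear functionals of $u$. These functionals are of two kinds:

- the real and imaginary parts of $c_l$ for $1\le l<m$, whose squares are at most $C\epsilon^2/s_l$;
- the $2rm$ orthonormal coefficients of $P_mJ_0(u-Sg)$, whose squares are at most $C\epsilon^2$.

Hence $\operatorname{tr}(QM_nQ^*)$ is at most $C\sum\langle v,M_nv\rangle$, summed over their representers $v$. By (S.1),

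$$\operatorname{tr}(QM_nQ^*)\le C(V_{m-1}+m)/n.$$

Since $s_l\le5/4$, we have $m\le CV_{m-1}$. The definition of $m_n$ gives $V_{m-1}/n<(m-1)^{-2r}$. Thus $\Phi_{J_0}(M_n)\le Cm^{-2r}$, and Theorem 1 applies.

*Lower bound.* Again let $m=m_n$, so that $V_m/n\ge m^{-2r}$. For any $c_1\in(0,1]$ we can choose finite numbers $a_1,\dots,a_m$ with

$$ns_la_l^2\le1,\qquad \sum a_l^2=c_1m^{-2r}.$$

Put $A\xi=S\{\sum_la_l\xi_l\cos(2\pi l\,\cdot/\gamma)\}$. By (S.7), $A$ sends the cube into the unit ball when $c_1$ is a small enough constant. The same display gives $nA^*GA\preceq CI$ and $\operatorname{tr}(J_0AA^*J_0^*)\ge c\sum a_l^2$. Lemma 3 yields $\mathcal R_n(J_0)\ge cm^{-2r}$. $\square$

### S7. Proof of Corollary 2

By Theorem 4, the rates follow from bounds on $V_m$. In (a), some $s_l$ is zero, so $m_n$ is bounded. In (e), $\delta_l=0$ for every $l$, so $V_m\asymp m+\sigma^{-2}$. From now on let $\sigma=0$.

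*Lower bounds.* Let $k\ge1$ be an integer, and divide the torus $\mathbb R^{K-2}/\mathbb Z^{K-2}$ into cubes of side $1/k$. One cube contains at least $(m+1)/k^{K-2}$ of the points $l\alpha$, $0\le l\le m$. Subtracting the point of smallest index in that cube gives

$$\#\{1\le l\le m:\delta_l\le1/k\}\ge(m+1)k^{-(K-2)}-1.$$

For $K=3$, take $k=m$. Then some $\delta_l\le1/m$, so $V_m\ge m^2$. For $K=4$, use $\delta_l^{-2}\ge\sum_{k\le1/\delta_l}k$ to obtain, for $m\ge2$,

$$V_m\ge\sum_{k\le\sqrt{m/2}}k\cdot\frac m{2k^2}\ge c\,m\log m.$$

For every $K$, $V_m\ge m$.

*Upper bounds.* Suppose that $\delta_l\ge c_0l^{-1/q}$ for all $l\ge1$. If two distinct indices both have $\delta_l\le y$, their difference $l'$ has $\delta_{l'}\le2y$, so $l'\ge(c_0/2y)^q$. The index zero also has $\delta_0\le y$. Hence

$$\#\{1\le l\le m:\delta_l\le y\}\le Cmy^q.$$

Group the terms of $V_m$ by dyadic values of $y$ between $c_0m^{-1/q}$ and 1. This gives $V_m\le Cm\sum_yy^{q-2}$, which is $O(m^2)$ for $q=1$, $O(m\log m)$ for $q=2$, and $O(m)$ for $q>2$. A badly approximable $\alpha$ has $q=K-2$.

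For $K\ge5$, take $q=5/2$. In a unit cube, the set of $\alpha$ with $\delta_l<l^{-1/q}$ has measure at most $(2l^{-2/5})^{K-2}$, which is summable in $l$. By the Borel–Cantelli lemma, almost every $\alpha$ satisfies the assumption for some $c_0>0$. This proves the rates in (b)–(d).

*Condition (3.3).* In case (d) we have $V_k\le Ck$ for all $k$. The functional $g\mapsto(P_mg)(y)$ is integration against a kernel with integral one, $L_1$ norm at most $C$, and total variation at most $Cm$. Its value at $e^{2\pi ilt/\gamma}$ is therefore at most $C\min(1,m/|l|)$ in modulus. Also $|\int_0^1e^{2\pi ilt/\gamma}dt|\le1/|l|$. For $u$ and $g$ as in Lemma 4, the Cauchy–Schwarz inequality gives

$$|P_m(g-\bar g)(y)|^2\le C\epsilon^2\sum_{l\ge1}\frac{\min(1,m^2/l^2)}{s_l}\le C\epsilon^2\sum_{j\ge0}4^{-j}V_{2^jm}\le Cm\epsilon^2.$$

Each component of $P_mJ_0(u-Sg)$ has square at most $Cm\|J_0(u-Sg)\|^2\le Cm\epsilon^2$ at every point. Adding the two parts proves (3.3). $\square$
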